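# Asynchronous Local Regret Matching Finds an Optimal Policy: A Sharp Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Local no-regret learning (LONR) carries counterfactual regret minimization over to problems without terminal states. Each state runs its own regret minimizer, and its value is refreshed by a single Bellman backup. Kash, Sullins, and Hofmann (2020) proved that the averaged values converge under synchronous updates, and left general asynchronous updates open. We settle this problem for regret matching (RM) and regret matching$^+$ (RM$^+$).

Let $K_t$ be the number of sweeps over the state space completed in $t$ steps. If $K_t/\sqrt t\to\infty$, then for every initialization and update order the last iterate converges, and the policy is exactly optimal after finitely many steps. This covers updates along an exploring on-policy trajectory. The condition is sharp: for every constant $c$, both rules fail on some instance with $K_t\ge c\sqrt t$ for all large $t$. When sweeps have bounded average length, RM$^+$ converges at the optimal last-iterate rate $O(1/t)$, whereas RM can need exponentially many steps. We also prove that LONR with RM$^+$ approaches the stationary Nash equilibria of identical-interest Markov games.

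## 1 Introduction

Regret matching (Hart and Mas-Colell, 2000) and regret matching$^+$ (Tammelin, 2014) are the local update rules behind counterfactual regret minimization (Zinkevich et al., 2007) and its successes in poker (Bowling et al., 2015). They need no stepsize and are invariant to the scale of the rewards. The analysis of counterfactual regret minimization proceeds by induction over a finite tree, so it does not apply when states can recur.

To remove this restriction, Kash et al. (2020) introduce LONR. A regret minimizer at each state receives the current action values, and the value of the state becomes their average under the local policy. For Markov decision processes (MDPs) with synchronous updates, they show that the time-averaged values converge, provided that the regret is sublinear in absolute value. Their asynchronous guarantee needs strong assumptions on how the updated states are selected. They list as open directions relaxing these assumptions, treating Markov games, and explaining the last-iterate convergence seen in their experiments.

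Asynchrony is difficult because each regret bound refers to the clock of one state. A state may be updated mostly at moments when its successors have poor values, so the bounds of different states cannot be chained. Moreover, the backup contains no maximum, so the contraction proof for asynchronous value iteration is unavailable. This leads to the following question:

> *Under how much asynchrony does local regret matching still find an optimal policy?*

We show that the answer is determined by whether $t$ steps contain more than order $\sqrt t$ sweeps. The proof closes a loop between three estimates. The positive part of the Bellman residual contracts unless the policy moves quickly. The squared movement of the policy is bounded by the logarithm of the regret. Finally, the regret grows only as fast as the policy improves, and the total improvement is bounded through the residual.

**Contribution.** Our contribution has three parts. First, we identify the sweep rate that guarantees last-iterate convergence of LONR with RM and RM$^+$, and give a matching counterexample. Second, we prove last-iterate rates of order $1/t$ and an exponential separation between the two rules under asynchrony. Third, we extend the convergence guarantee for RM$^+$ to identical-interest Markov games. All results concern exact backups. We do not treat sampled backups or games with conflicting interests.

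**Related Work.** Running one regret minimizer per state goes back to Even-Dar et al. (2009). With exact policy evaluation, exponential weights converge at rate $O(1/t)$ (Agarwal et al., 2021). Jonckheere et al. (2025) obtain last-iterate rates of order $t^{-1/2}$ for a class of learners that includes RM, also with exact evaluation. Kovařík and Lisý (2020) show that the no-regret property alone is insufficient in simultaneous-move tree search, because of biased observation times.

For synchronous updates with partial evaluation, a one-sided recursion for the Bellman residual is used by Scherrer et al. (2015) for greedy steps, and by Geist et al. (2019) and Fu et al. (2020) for mirror descent steps. We use an asynchronous form of this recursion, which is no longer a contraction.

Asynchronous policy iteration converges from a monotone initialization (Bertsekas and Tsitsiklis, 1996) but can cycle otherwise (Williams and Baird, 1993). Singh and Gullapalli (1993) and Bertsekas and Yu (2012) restore convergence by changing the backup. Our counterexample exploits stale values in the manner of Williams and Baird, while our positive results leave the algorithm unchanged. Related failures of Monte Carlo control are given by Oliviers and Vinnicombe (2026) and Chen (2026).

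Burch et al. (2019) prove that one step of RM or RM$^+$ improves the payoff against the vector just observed. Farina et al. (2023) relate the stability of RM$^+$ to the norm of its regret vector. Anagnostides et al. (2025) quantify the improvement and use the monotonicity of this norm to prove that RM$^+$ converges in potential games. They also separate RM from RM$^+$ in such games. Lemma 5.1 builds on these observations. For identical-interest Markov games, Baudin and Laraki (2022) prove the convergence of fictitious play.

**Roadmap.** We give the background in §2, the algorithm in §3, and the results in §4. We outline the main proof in §5. Complete proofs are in the appendix.

**Notation.** We write $x^+$ for the entrywise positive part of a vector and $\|x\|$ for its $\ell_\infty$-norm. Inequalities between vectors are entrywise, and a scalar added to a vector is added to every entry.

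## 2 Background

### 2.1 Discounted MDP

Consider an MDP with a set $\mathcal S$ of $S$ states, $A$ actions, transition kernel $P$, rewards $r(s,a)\in[0,1]$, and discount factor $\gamma\in[0,1)$. Let $H=(1-\gamma)^{-1}$. For $V\in\mathbb R^{\mathcal S}$ and a policy $\pi$, define
$$
Q_V(s,a)=(1-\gamma)r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V(s'),\qquad (\mathbb T^\pi V)(s)=\langle\pi(s),Q_V(s,\cdot)\rangle .
$$
Let $P^\pi$ be the state transition matrix of $\pi$. The value function $V^\pi$ is the fixed point of $\mathbb T^\pi$. The optimal value function $V^*$ is the unique solution of $V(s)=\max_aQ_V(s,a)$. Both take values in $[0,1]$. We fix a deterministic optimal policy $\pi^*$.

### 2.2 Regret Matching

A learner holds a regret vector $R\in\mathbb R^A$ and a distribution $p$. Given a payoff vector $q$, it forms the instantaneous regret $z=q-\langle p,q\rangle$ and sets
$$
R'=R+z\quad(\text{RM}),\qquad\text{or}\qquad R'=(R+z)^+\quad(\text{RM}^+). \tag{2.1}
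$$
The new distribution is proportional to $(R')^+$. If $(R')^+=0$, the distribution is unchanged.

## 3 Algorithm

LONR maintains values $V_t$, a policy $\pi_t$, and regret vectors $R_t(s)$. The initial values $V_0\in[0,1]^{\mathcal S}$ and the initial policy $\pi_0$ are arbitrary. We set $R_0(s)=\sigma\pi_0(s)/\|\pi_0(s)\|_2$ for some $\sigma\in[0,1]$. The *standard start* is $\sigma=0$ with $\pi_0$ uniform.

At step $t=0,1,\ldots$, a set $U_t\subseteq\mathcal S$ is selected, possibly depending on the past. Nothing changes outside $U_t$.

**Policy Update.** Each $s\in U_t$ applies (2.1) with payoff vector $Q_{V_t}(s,\cdot)$, which gives $R_{t+1}(s)$ and $\pi_{t+1}(s)$. We denote the instantaneous regret by $z_t(s,\cdot)$.

**Value Update.** Each $s\in U_t$ sets
$$
V_{t+1}(s)=(\mathbb T^{\pi_t}V_t)(s)\qquad\text{or}\qquad V_{t+1}(s)=(\mathbb T^{\pi_{t+1}}V_t)(s). \tag{3.1}
$$
Our results for MDPs hold under either convention. In both cases $V_t\in[0,1]^{\mathcal S}$ and $|z_t(s,a)|\le1$.

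**Sweeps.** Let $t_0=0$, and let $t_{k+1}$ be the least $t>t_k$ such that $U_{t_k}\cup\cdots\cup U_{t-1}=\mathcal S$. The number of completed sweeps is $K_t=\max\{k:t_k\le t\}$. Any block of consecutive steps that updates every state contains the end of a sweep.

The Bellman residual is $e_t=V_t-\mathbb T^{\pi_t}V_t$. We call the initialization *monotone* if $e_0\le0$.

## 4 Theoretical Results

Our only requirement concerns the schedule.

**Assumption 4.1** (Sweep Rate). It holds that $K_t/\sqrt t\to\infty$.

Assumption 4.1 allows an adversarial order and unbounded waiting times. For example, the $k$-th sweep may take $o(k)$ steps.

**Theorem 4.2.** Under Assumption 4.1, LONR with RM or RM$^+$ satisfies the following from every initialization: $V_t\to V^*$, the positive parts of the regret vectors are bounded, and $\pi_t$ is optimal for all sufficiently large $t$.

*Proof.* See §5 for an outline and §A.1 for the proof. ∎

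The next theorem shows that no constant multiple of $\sqrt t$ is enough.

**Theorem 4.3.** Fix $c>0$, either rule in (2.1), and either convention in (3.1). There exist a deterministic MDP with two actions, initial values $V_0$, and a fixed sequence of single-state updates with $\liminf_tK_t/\sqrt t>c$ such that, from the standard start,

- $V_t\le V^*$ and $\|V^*-V_t\|\ge1-\gamma$ for every $t$;
- $\|V^*-V^{\pi_t}\|\ge1/S$ for infinitely many $t$.

*Proof.* See §A.2. ∎

By the first property, the time-averaged values also fail to converge to $V^*$. Starting from zero values does not help when rewards may have either sign. Indeed, the shaped reward $r+H(\gamma PV_0-V_0)$ of Ng et al. (1999), started from zero, produces the same policies.

Theorem 4.2 holds path by path. It therefore applies when the learner's own policy determines which states are updated.

**Corollary 4.4** (On-Policy Updates). Suppose that the MDP is communicating and that $U_t=\{s_t\}$, where $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. Suppose also that, given the past, every action is chosen with probability at least a fixed positive constant. Then the conclusions of Theorem 4.2 hold almost surely.

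*Proof.* There is an $L$ such that, given any history, the next $L$ steps visit every state with probability at least $1/2$. Fix $\xi\in(0,1)$ and let $m=\lceil16\log(2/\xi)\rceil$. By comparison with a binomial variable and the Chernoff bound, $\Pr(t_k>Lmk)\le e^{-mk/16}\le(\xi/2)^k$. Hence, with probability at least $1-\xi$, we have $t_k\le Lmk$ for all $k$. This implies Assumption 4.1, and $\xi$ is arbitrary. ∎

We next give rates. Let $\rho_t(s)=\|R_t^+(s)\|_2$, which is nondecreasing in $t$ by Lemma 5.1. Let $\underline\rho>0$ be the minimum of $1$ and all nonzero values of $\rho_t(s)$, and define
$$
\Lambda_t=1+\log\bigl(A(t+1)/\underline\rho^{\,2}\bigr).
$$
If $\sigma>0$, then $\underline\rho=\sigma$. If $\sigma=0$, then $\underline\rho$ depends on the run, and it enters our bounds only through this logarithm.

**Theorem 4.5.** The following last-iterate bounds hold.

(i) Suppose that $U_t=\mathcal S$ for all $t$. Let $\kappa=H\|e_0^+\|$, which is at most $1$ if $V_0$ is constant. For both RM and RM$^+$ and all $t\ge1$,
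$$
\|V^*-V^{\pi_t}\|\le 3(1+\kappa)\sqrt A\,H/t .
$$

(ii) For RM$^+$ with a monotone initialization, under every schedule,
$$
\|V^*-V^{\pi_t}\|\le120\sqrt A\,H^2/K_t\qquad\text{whenever }K_t\ge1 .
$$

(iii) Suppose that $t_k\le Bk$ for all $k$. Let $T_0=\tilde O(B^2H^4SA)$ be the least integer $t\geq 1$ with $t\ge16B^2H^4SA\Lambda_t$. For RM$^+$ with any initialization,
$$
\|V^*-V^{\pi_t}\|\le\frac{124H^2\sqrt{AT_0}}{K_t-T_0}\qquad\text{whenever }K_t>T_0 .
$$

*Proof.* See §A.3. ∎

For constant $V_0$, part (i) matches the $O(H/t)$ rate of exponential weights with exact evaluation (Agarwal et al., 2021) up to a factor $\sqrt A$. It does so with one backup per step and no stepsize. Part (iii) applies to on-policy updates with probability at least $1-\xi$, with $B=Lm$ from the proof of Corollary 4.4.

We have not optimized the polynomial factors. However, the order $1/t$ cannot be improved, and parts (ii) and (iii) are false for RM.

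**Theorem 4.6.** The following statements hold from the standard start.

(i) For every $t\ge1$, there is an MDP with one state and three actions on which both rules have $\|V^*-V^{\pi_t}\|\ge1/(32t)$ after $t$ updates.

(ii) For every $n\ge2$, there exist an MDP with $S=n+2$, $A=2$, and $H=2n$, a monotone initialization, and a schedule with $t_k\le8nk$, on which RM has $\|V^*-V^{\pi_t}\|\ge1/4$ for all $1\le t<2^{n-1}$.

*Proof.* See §A.4. ∎

On the instance in part (ii), Theorem 4.5 shows that RM$^+$ reaches error below $1/4$ in $O(n^3)$ steps, and that synchronous RM does so in $O(n)$ steps.

Finally, consider an identical-interest Markov game. The action is now a profile $(a^1,\ldots,a^N)$ chosen by $N$ agents who share the reward $r$, and policies are products. At each $s\in U_t$, all agents simultaneously apply RM$^+$ to their own payoff vectors
$$
q^i(a)=\mathbb E_{a^{-i}\sim\pi_t^{-i}(s)}\,Q_{V_t}(s,a,a^{-i}).
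$$
They then set $V_{t+1}(s)=\langle\pi^i_t(s),q^i\rangle=(\mathbb T^{\pi_t}V_t)(s)$, which is the same number for every agent. Define
$$
\mathrm{Gap}(\pi)=\max_{i,\,\tilde\pi^i,\,s}\bigl(V^{\tilde\pi^i,\pi^{-i}}(s)-V^\pi(s)\bigr).
$$

**Theorem 4.7.** Suppose that every $B$ consecutive steps update all states. Then, from every initialization, the regrets are bounded, $V_t$ converges, and $\sum_t\mathrm{Gap}(\pi_t)^2<\infty$. In particular, every limit point of $\pi_t$ is a stationary Nash equilibrium.

*Proof.* See §A.5. ∎

## 5 Proof Sketch of Theorem 4.2

We track the improvement, the movement, and the accumulated positive residual of the policy:
$$
g_t=\mathbb T^{\pi_{t+1}}V_t-\mathbb T^{\pi_t}V_t,\qquad
\delta_t=\max_s\tfrac12\|\pi_{t+1}(s)-\pi_t(s)\|_1,\qquad
w_t=(I-\gamma P^{\pi_t})^{-1}e_t^+ .
$$
Let $Y_t=\sum_{j<t}\delta_j$ and $\phi_t=\|w_t\|$. Note that $\|e_t^+\|\le\phi_t\le H$.

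**Part 1.** We first bound the movement of the policy by the growth of the regret.

**Lemma 5.1.** For both rules and every $s\in U_t$,

(a) $\|R_{t+1}^+(s)-R_t^+(s)\|_2^2\le\rho_{t+1}(s)^2-\rho_t(s)^2\le\|z_t(s,\cdot)\|_2^2$;

(b) $0\le\rho_{t+1}(s)-\rho_t(s)\le\sqrt A\,g_t(s)$;

(c) if $\rho_t(s)>0$, then $\frac14\|\pi_{t+1}(s)-\pi_t(s)\|_1^2\le2A\log(\rho_{t+1}(s)/\rho_t(s))$.

*Proof.* See §B.1. ∎

Part (a) gives $\rho_t(s)^2\le A(t+1)$. Each state changes its policy at most once at a step with $\rho_t(s)=0$. Summing part (c) therefore gives, for $\tau\le t$,
$$
\sum_{j=\tau}^{t-1}\delta_j^2\le\sum_s\Bigl(1+2A\log\frac{\max\{\rho_t(s),\underline\rho\}}{\max\{\rho_\tau(s),\underline\rho\}}\Bigr)\le SA\Lambda_t . \tag{5.1}
$$
Part (b) gives $g_t\ge0$. Hence $\mathbb T^{\pi_t}V_t\le V_{t+1}\le\mathbb T^{\pi_{t+1}}V_t$ on $U_t$. Together with the identity $V_t-V^{\pi_t}=(I-\gamma P^{\pi_t})^{-1}e_t$, this yields
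$$
V_{t+1}\ge V_t-\|e_t^+\|\ge V_t-\phi_t,\qquad V^{\pi_t}\ge V_t-\phi_t . \tag{5.2}
$$

**Part 2.** We next bound the residual by the movement of the policy.

**Lemma 5.2.** Under every schedule, $\phi_t\le\phi_0\exp(2HY_t-K_t/H)$.

*Proof.* See §B.2. ∎

The bound has no additive error. Since $g_t\ge0$, a change of policy can amplify an existing positive residual, but it cannot create one.

**Part 3.** We finally bound the regret by the residual.

**Lemma 5.3.** For every $s$ and $\tau\le t$,
$$
\frac{\rho_t(s)-\rho_\tau(s)}{\sqrt A}\le\sum_{j=\tau}^{t-1}g_j(s)\le1+\sum_{j=\tau}^{t-1}\|e_j^+\| .
$$

*Proof.* See §B.3. ∎

By (5.1), $Y_t=O(\sqrt{t\log t})$. Lemma 5.2 therefore makes $\phi_t$ summable if $K_t$ grows faster than $\sqrt{t\log t}$. To remove the logarithm, we use Hardy's inequality to find a late time $\tau$ with $Y_\tau=O(\sqrt\tau)$. From then on, a small residual keeps the regret bounded, a bounded regret keeps $Y_t=O(\sqrt t)$, and this keeps the residual small. The values are then increasing up to summable errors, and bounded regret forces their limit to be $V^*$.

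## A Proofs of Theorems

### A.1 Proof of Theorem 4.2

**Part 1.** We show that $\sum_t\phi_t<\infty$. Hardy's inequality states that $\sum_{t=1}^T\bigl(t^{-1}\sum_{j=1}^ta_j\bigr)^2\le4\sum_{t=1}^Ta_t^2$ for nonnegative $a_t$. With (5.1), it gives
$$
\sum_{t=1}^T(Y_t/t)^2\le4SA\Lambda_T=4SA\log T+O(1).
$$
Hence $Y_t\le3\sqrt{SAt}$ for infinitely many $t$, since otherwise the left side would be at least $9SA\log T-O(1)$.

Let $C_1=S\bigl(1+2A\log(1+2\sqrt A/\underline\rho)\bigr)$ and $C_2=3\sqrt{SA}+\sqrt{C_1}$. By Assumption 4.1, we can choose $\tau$ with $Y_\tau\le3\sqrt{SA\tau}$ so large that
$$
\sum_{t\ge\tau}e^{-\sqrt t}\le1,\qquad H\exp\bigl(2HC_2\sqrt t-K_t/H\bigr)\le e^{-\sqrt t}\quad\text{for all }t\ge\tau .
$$
We prove by induction that $\phi_t\le e^{-\sqrt t}$ for all $t\ge\tau$. Suppose that the bound holds for $\tau\le j<t$. Lemma 5.3 gives $\rho_t(s)\le\rho_\tau(s)+2\sqrt A$. The first inequality in (5.1) then gives $\sum_{j=\tau}^{t-1}\delta_j^2\le C_1$. By the Cauchy–Schwarz inequality,
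$$
Y_t\le Y_\tau+\sqrt{C_1t}\le C_2\sqrt t .
$$
Lemma 5.2 now gives $\phi_t\le e^{-\sqrt t}$, which completes the induction.

**Part 2.** We identify the limit. By (5.2), the sequence $V_t+\sum_{j<t}\phi_j$ is nondecreasing and bounded. Thus $V_t$ converges to some $V_\infty$. By Lemma 5.3, $\rho_t(s)$ is bounded and $g_t\to0$.

Fix a state $s$, and let $t\to\infty$ along the infinitely many steps that update it. Since $0\le V_{t+1}(s)-(\mathbb T^{\pi_t}V_t)(s)\le g_t(s)$, we have
$$
z_t(s,a)\to z_\infty(s,a):=Q_{V_\infty}(s,a)-V_\infty(s).
$$
Both rules satisfy $R_{t+1}(s)\ge R_t(s)+z_t(s,\cdot)$, and $R_t(s)$ is bounded above. Hence $z_\infty\le0$. Also, $\max_az_t(s,a)\ge0$ at every update. Therefore $\max_az_\infty(s,a)=0$ for all $s$, which means that $V_\infty=V^*$.

If $a$ is suboptimal at $s$, then $z_\infty(s,a)<0$. Under either rule, $R_t^+(s,a)=0$ for all large $t$. If $\rho_t(s)$ is eventually positive, this gives $\pi_t(a\mid s)=0$ for all large $t$. Otherwise $\pi_t(s)=\pi_0(s)$ for all $t$. Then $\langle\pi_0(s),z_\infty(s,\cdot)\rangle=0$, which forces $\pi_0(a\mid s)=0$. Thus $\pi_t$ eventually uses only optimal actions. ∎

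### A.2 Proof of Theorem 4.3

**Part 1.** We describe the instance. Fix an integer $n>60c$. The states are $0,1,\ldots,n+2$, and the actions are $\mathsf g$ and $\mathsf b$.

- At a state $i\ge1$, both actions give reward $1$ and lead to $i-1$.
- At state $0$, action $\mathsf g$ gives reward $1$ and leads to $n+1$. Action $\mathsf b$ gives reward $0$ and leads to $n+2$.

Thus $V^*\equiv1$. Let $1-\gamma=1/(10(n+3))$, so that $9/10\le\gamma^{n+3}\le10/11$.

We measure losses and regrets in units of $1-\gamma$ and write $x=(1-V)/(1-\gamma)$. Updating a state $i\ge1$ sets $x(i)\leftarrow\gamma x(i-1)$. At state $0$, the actions have losses
$$
\ell(\mathsf g)=\gamma x(n+1),\qquad \ell(\mathsf b)=1+\gamma x(n+2).
$$
Initially $x(1)=2$, and $x$ is zero elsewhere. Below, $R$ and $\rho$ refer to state $0$.

To *train toward* the currently better action $a$, we update state $0$ until its policy puts mass one on $a$, and then once more. The losses are constant during training. At its end, $x(0)=\ell(a)$ under either convention in (3.1). Part 3 shows that training terminates. The schedule repeats the following round.

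1. Train toward $\mathsf g$.
2. Make $n$ passes, each of which updates $0,n+2,n+1,\ldots,1$ in this order.
3. Train toward $\mathsf b$.
4. Update $n+2,\ 0,\ n+1,\ 1,\ n+2$ in this order.

The run is deterministic, so this schedule can be fixed in advance.

**Part 2.** We show that every round starts with $x(1)=h$ for some $h\in[2,11]$, and with $x(i)=0$ for $i\ge2$.

In stage 1, the losses of $(\mathsf g,\mathsf b)$ are $(0,1)$, so the stage ends with $x(0)=0$. The first update of the run gives $\rho=1/2$. Hence $\rho\ge1/2$ from then on.

In stage 2, state $0$ continues to see the losses $(0,1)$ and to play $\mathsf g$. Each pass moves the single nonzero entry of $x$ up by one state. The stage ends with $x(n+1)=\gamma^nh$ and all other entries zero.

In stage 3, the losses are $(\gamma^{n+1}h,1)$. Thus $\mathsf b$ is better by at least $0.8$.

In stage 4, we first obtain $x(n+2)=\gamma^{n+1}h$. State $0$ then sees the losses $(\gamma^{n+1}h,\,1+\gamma^{n+2}h)$. Before this update, $R(\mathsf g)\le0$ and $R(\mathsf b)\ge1/2$. The update leaves $R(\mathsf b)$ unchanged and raises $R(\mathsf g)$ by at most $1$. Hence both the old and the new policy put mass at least $1/3$ on $\mathsf b$, and
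$$
\tfrac13+\gamma^{n+2}h\le x(0)\le\max\{\gamma^{n+1}h,\ 1+\gamma^{n+2}h\}.
$$
The last three updates set $x(n+1)=0$, $x(1)=\gamma x(0)=:h'$, and $x(n+2)=0$. We have
$$
h'\ge0.3+0.9h\ge2,\qquad h'\le\max\{h,\ 1+10h/11\}\le11 .
$$
This proves the invariant.

Throughout the round, $x\ge0$ and some entry of $x$ is at least $1$. After stage 3 the policy plays $\mathsf b$, so its suboptimality at state $0$ is $(1-\gamma)/(1-\gamma^{n+3})\ge1/(n+3)$.

**Part 3.** We bound the length of a round. All losses lie in $[0,12]$, and there are two actions, so $\|z_t(0,\cdot)\|_2\le12$. Lemma 5.1(a) gives $\rho_t\le12\sqrt t$.

When a training first reaches a pure policy, the regret of the other action is at least $-12$. State $0$ is then updated at most $n+1$ times before the next training. Consequently, a training toward $a$ starts with $R(a)\ge-12(n+2)$.

Let $a'$ be the other action. Suppose that after $m\ge1$ updates of this training, at time $t$, the policy has not yet put mass one on $a$. Then $R(a')>0$, and no truncation has occurred during the training. Each update has raised $R(a)-R(a')$ by $\ell(a')-\ell(a)\ge0.8$. This difference started at no less than $-12(n+2)-\rho_t$ and is now at most $\rho_t$. Therefore
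$$
m\le30\sqrt t+15(n+2).
$$
In particular, every training terminates.

Let $u_k$ be the time at which round $k$ ends. Then $u_k-u_{k-1}\le60\sqrt{u_k}+O(n^2)$, so $\sqrt{u_k}-\sqrt{u_{k-1}}\le60+o(1)$ as $k\to\infty$. A sweep ends during every pass, so $K_{u_k}\ge nk$. It follows that $\liminf_tK_t/\sqrt t\ge n/60>c$. ∎

### A.3 Proof of Theorem 4.5

**Part 1.** We prove (i). With $U_t=\mathcal S$, inequality (B.1) below gives $\|e_t^+\|\le\gamma^t\|e_0^+\|$. By Lemma 5.3, $\rho_t(s)\le\bar\rho:=1+\sqrt A(1+\kappa)$. Hence $\sum_{j<t}z_j(s,a)\le\bar\rho$ under both rules.

Since $V_{j+1}\ge\mathbb T^{\pi_j}V_j$, we have
$$
(V^*-V_{j+1})(s)\le\gamma\bigl[P^{\pi^*}(V^*-V_j)\bigr](s)+z_j(s,\pi^*(s)). \tag{A.1}
$$
Let $F=\sum_{j=1}^t(V^*-V_j)$. Summing (A.1) gives $F\le\gamma P^{\pi^*}(F+V_t-V_0)+\bar\rho$, and hence $F\le H(1+\bar\rho)$. For $j\le t$, (5.2) gives
$$
V^{\pi_t}\ge V_j-\|e_0^+\|\Bigl(\sum_{i=j}^{t-1}\gamma^i+H\gamma^t\Bigr)=V_j-\kappa\gamma^j .
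$$
Summing over $1\le j\le t$, we obtain
$$
t(V^*-V^{\pi_t})\le H(1+\bar\rho+\kappa)\le3(1+\kappa)\sqrt A\,H .
$$

**Part 2.** We prove a claim about RM$^+$ that implies (ii) and (iii). Let $\Phi_t=\sum_{j\ge t}\phi_j$.

*Claim.* Suppose that $\rho_t(s)\le\bar\rho$ for all $s$ and $t$, where $\bar\rho\ge1$. If $\varepsilon\in(0,1]$ and $\Phi_{t_k}\le\varepsilon/8$, then $\|V^*-V^{\pi_t}\|\le\varepsilon$ whenever $K_t\ge k+60H^2\bar\rho/\varepsilon$.

Let $x_t=\|(V^*-V_t)^+\|$ and $y_t=x_t+\Phi_t$. By (5.2), $y_t$ is nonincreasing and $\|V^*-V^{\pi_t}\|\le y_t$.

Consider an interval $[\tau,t)$ that consists of $n$ sweeps, and fix $s$. Under RM$^+$ we have $R_\tau(s)\ge0$. Thus the sum of $z_j(s,\pi^*(s))$ over the updates of $s$ in this interval is at most $\bar\rho$, and one of these updates has $z_j(s,\pi^*(s))\le\bar\rho/n$. Inequality (A.1) holds at every updated state, so
$$
V^*(s)-V_{j+1}(s)\le\gamma x_j+\bar\rho/n .
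$$
Applying (5.2) before and after step $j$ gives
$$
x_t\le\gamma x_\tau+\bar\rho/n+\Phi_\tau-\Phi_t .
$$
Over $\lceil2H\rceil$ consecutive intervals of this kind, starting at $\tau$ and ending at $t$, we obtain
$$
y_t\le e^{-2}y_\tau+H\bar\rho/n+\Phi_\tau .
$$

Now suppose that $\tau\ge t_k$ and $y_\tau\le y$ for some $y\in(\varepsilon,2]$. Choosing $n=\lceil8H\bar\rho/y\rceil\le10H\bar\rho/y$ gives $y_t\le y/2$ after at most $30H^2\bar\rho/y$ sweeps. Since $y_{t_k}\le2$, we may apply this successively to the levels $y=2,1,1/2,\ldots$ that exceed $\varepsilon$. Their reciprocals sum to at most $2/\varepsilon$, which proves the claim.

For (ii), we have $\phi_0=0$. Lemma 5.2 gives $\phi_t=0$ for all $t$, and Lemma 5.3 gives $\rho_t(s)\le2\sqrt A$. The claim with $k=0$ proves (ii), since the bound is trivial when it exceeds $1$.

**Part 3.** We prove (iii). The ratio $t/\Lambda_t$ is increasing. For $t\ge T_0$, (5.1) therefore gives
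$$
2HY_t\le2H\sqrt{tSA\Lambda_t}\le t/(2BH).
$$
Since $K_t\ge t/B-1$, Lemma 5.2 gives $\phi_t\le eH\exp(-t/(2BH))$. Summing and using $T_0\ge16B^2H^4$, we find that
$$
\Phi_t\le9BH^2e^{-t/(2BH)}\le e^{-t/(4BH)}\qquad\text{for }t\ge T_0 .
$$
By Lemmas 5.1(a) and 5.3, for all $s$ and $t$,
$$
\rho_t(s)\le\sqrt{A(T_0+1)}+2\sqrt A\le\bar\rho:=2\sqrt{AT_0}.
$$
Take $k=T_0+\lceil4BH\log(8/\varepsilon)\rceil$. Since $t_k\ge k$, we have $\Phi_{t_k}\le\varepsilon/8$. Since $\bar\rho\ge8BH^2$, we also have $k\le T_0+13BH/\varepsilon\le T_0+2\bar\rho/\varepsilon$. By the claim, the error is at most $\varepsilon$ whenever $K_t\ge T_0+62H^2\bar\rho/\varepsilon$. This proves (iii). ∎

### A.4 Proof of Theorem 4.6

**Part 1.** For (i), use the rewards $(1,1-\Delta,0)$ with $\Delta=1/(12t)$, and measure regrets in units of $1-\gamma$. After the first update, the first two regrets are $(1+\Delta)/3$ and $(1-2\Delta)/3$, and the third action is never played again. Each later update changes the first two regrets by at most $\Delta$. After $t$ updates, both lie in $[1/4,5/12]$. The second action therefore has probability at least $3/8$, and the error is at least $3\Delta/8=1/(32t)$.

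**Part 2.** For (ii), let $\gamma=1-1/(2n)$ and $\mathcal S=\{\bot,0,1,\ldots,n\}$. States $0$ and $\bot$ are absorbing. The reward is $1$ at state $0$ and zero elsewhere. A state $i\ge1$ has two actions.

- Action $\mathsf{go}$ leads to $i-1$.
- Action $\mathsf{stop}$ leads to $0$ with probability $\gamma^{i-1}i/(2n)$, and to $\bot$ otherwise.

Let $V_0$ be the indicator of state $0$, which is a monotone initialization. At all times, the action value of $\mathsf{stop}$ at $i$ is $c_i=\gamma^ii/(2n)$, and $V_t(i)\le V^*(i)=\gamma^i$.

Let $\tau_i$ be the first time at which $R_t(i,\mathsf{go})>0$. If $t$ is a multiple of $8n$, set $U_t=\mathcal S$. Otherwise set $U_t=\{0\}\cup\{i\ge2:t<\tau_{i-1}\}$. Then $t_k\le8nk$.

We prove by induction that $\tau_i\ge2^{i-1}$ and that $V_t(i)\le c_i$ for $t<\tau_i$. This holds for $i=1$, because $\tau_1=1$.

Let $i\ge2$. At every step $t<\tau_{i-1}$, state $i$ is updated, and the action value of $\mathsf{go}$ is at most $\gamma c_{i-1}=c_i-\gamma^i/(2n)$. The first update makes the regret of $\mathsf{stop}$ positive and gives $V_1(i)\le c_i$. Hence, for $1\le t<\tau_i$, the policy at $i$ is $\mathsf{stop}$ and $V_t(i)\le c_i$.

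Each of the first $\tau_{i-1}$ steps lowers $R(i,\mathsf{go})$ by at least $\gamma^i/(4n)$. Later updates occur only at positive multiples of $8n$, and each raises it by at most $\gamma^i$. Therefore $\tau_i/(8n)\ge\tau_{i-1}/(4n)$, which completes the induction.

For $1\le t<2^{n-1}$, the policy stops at state $n$. Its error there is $\gamma^n/2\ge1/4$. ∎

### A.5 Proof of Theorem 4.7

In this proof, $C$ denotes constants that do not depend on time. Lemma 5.1 applies to each agent at each state, with the individual improvement $g_t^i(s)=\langle\pi_{t+1}^i(s)-\pi_t^i(s),q^i\rangle\ge0$. Let $d_t^i(s)=\frac12\|\pi^i_{t+1}(s)-\pi^i_t(s)\|_1$, and redefine $\delta_t=\max_s\sum_id_t^i(s)$. This bounds the total variation movement of the joint policy.

Let $X_T=\sum_{t<T}\delta_t^2$ and $\bar\rho_T=\max_{i,s}\rho_T^i(s)$. As in (5.1),
$$
X_T\le C\log(2+\bar\rho_T). \tag{A.2}
$$
Changing the agents' policies one at a time gives
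$$
g_t\ge\sum_ig_t^i-2\sum_{j<i}d_t^id_t^j\ge\sum_ig_t^i-\delta_t^2 . \tag{A.3}
$$

**Part 1.** We bound the regrets. Let $D_t$ be the diagonal indicator matrix of $U_t$, and let $M_t=I-D_t+\gamma D_tP^{\pi_t}$. These matrices are nonnegative with row sums at most $1$. Any product of $B$ consecutive ones has row sums at most $\gamma$. Thus, for nonnegative vectors $v_t$ and nonnegative scalars $p_t$,
$$
v_{t+1}\le M_tv_t+p_t\ \text{ for all }t\quad\Longrightarrow\quad\|v_{t+B}\|\le\gamma\|v_t\|+\sum_{j=t}^{t+B-1}p_j . \tag{A.4}
$$

By (A.3), inequality (B.1) holds with an extra term $\delta_t^2$. The derivation of (B.2) then gives $w_{t+1}\le M_tw_t+p_t$, where
$$
p_t=H\delta_t\phi_t+H\delta_t^2\le\frac{\phi_t}{2BH}+C\delta_t^2 .
$$
The last step uses Young's inequality and $\phi_t\le H$. Summing (A.4) yields
$$
\sum_{t<T}\phi_t\le BH+\Bigl(\gamma+\frac1{2H}\Bigr)\sum_{t<T}\phi_t+CX_T,
$$
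so $\sum_{t<T}\phi_t\le C(1+X_T)$.

The proof of Lemma 5.3, combined with (A.3), gives $\sum_{t<T}\sum_ig_t^i\le1+\sum_{t<T}\phi_t+X_T$. By Lemma 5.1(b) and (A.2),
$$
\bar\rho_T\le C(1+X_T)\le C\log(2+\bar\rho_T).
$$
Hence $\bar\rho_T$ is bounded. It follows that $\sum_t\delta_t^2$ and $\sum_t\phi_t$ are finite. Since $V_{t+1}\ge V_t-\phi_t$, the values converge.

**Part 2.** We bound the gap. We use the identity
$$
V^{\pi'}-V^\pi=(I-\gamma P^{\pi'})^{-1}(\mathbb T^{\pi'}V^\pi-V^\pi). \tag{A.5}
$$
It gives $\|V^{\pi_{t+1}}-V^{\pi_t}\|\le H\delta_t$. Hence $v_t=|V_t-V^{\pi_t}|$ satisfies $v_{t+1}\le M_tv_t+H\delta_t$. By (A.4) and Minkowski's inequality, $\sum_t\|v_t\|^2<\infty$.

Define the largest one-step advantage at $s$ by
$$
\alpha_t(s)=\max_{i,a}\Bigl(\mathbb E_{a^{-i}\sim\pi_t^{-i}(s)}Q_{V^{\pi_t}}(s,a,a^{-i})-V^{\pi_t}(s)\Bigr)\ge0 .
$$
By (A.5), $\mathrm{Gap}(\pi_t)\le H\|\alpha_t\|$ and $\|\alpha_{t+1}-\alpha_t\|\le3H\delta_t$. At an update of $s$,
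$$
\alpha_t(s)\le\max_i\|z_t^i(s,\cdot)^+\|_2+2\|v_t\| .
$$
Under RM$^+$, every positive entry of $z^i_t(s,\cdot)$ equals the corresponding increment of the regret vector. Lemma 5.1(a) thus gives $\|z_t^i(s,\cdot)^+\|_2^2\le\rho_{t+1}^i(s)^2-\rho_t^i(s)^2$, which is summable.

Therefore $\alpha_t(s)$ is square-summable over the updates of $s$. Every step is within $B$ steps of such an update, and $\sum_t\delta_t^2<\infty$. Hence $\alpha_t(s)$ is square-summable over all steps, and so is $\mathrm{Gap}(\pi_t)$. The statement about limit points follows from the continuity of $\mathrm{Gap}$. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 5.1

We drop $s$ and $t$ from the notation and use primes for time $t+1$. Let $\theta=R^+$. Under both rules, $\theta'=(R+z)^+$. Since $\theta$ is zero or proportional to $\pi$, we have $\langle\theta,z\rangle=0$.

(a) On the support of $\theta$ we have $\theta'-\theta\ge z$. Hence $\langle\theta,\theta'-\theta\rangle\ge0$, and $\rho'^2\ge\rho^2+\|\theta'-\theta\|_2^2$. Also, $0\le\theta'\le(\theta+z)^+$, so $\rho'^2\le\|\theta+z\|_2^2=\rho^2+\|z\|_2^2$.

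(b) If $\theta'=0$, all three quantities are zero. Otherwise, on the support of $\theta'$ we have $z=\theta'-R\ge\theta'-\theta$. Since $g=\langle\pi',z\rangle$,
$$
\|\theta'\|_1\,g=\langle\theta',z\rangle\ge\langle\theta',\theta'-\theta\rangle\ge\rho'(\rho'-\rho)\ge0 .
$$
The result follows from $\|\theta'\|_1\le\sqrt A\rho'$.

(c) The triangle inequality gives
$$
\tfrac12\|\pi'-\pi\|_1\le\|\theta'-\theta\|_1/\|\theta'\|_1\le\sqrt A\,\|\theta'-\theta\|_2/\rho' .
$$
By (a), the square of the right side is at most $A(1-\rho^2/\rho'^2)\le2A\log(\rho'/\rho)$. ∎

### B.2 Proof of Lemma 5.2

**Part 1.** We analyze one step. Let $D$ be the diagonal indicator matrix of $U_t$, and write $P=P^{\pi_t}$ and $P'=P^{\pi_{t+1}}$. Recall that $\mathbb T^{\pi_t}V_t\le V_{t+1}\le\mathbb T^{\pi_{t+1}}V_t$ on $U_t$, and that nothing changes elsewhere. Hence
$$
V_t-V_{t+1}\le De_t,\qquad V_{t+1}-\mathbb T^{\pi_{t+1}}V_t\le(I-D)e_t .
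$$
We have $e_{t+1}=V_{t+1}-\mathbb T^{\pi_{t+1}}V_t+\gamma P'(V_t-V_{t+1})$, and the matrix $I-D+\gamma P'D$ is nonnegative. Therefore
$$
e_{t+1}^+\le(I-D+\gamma P'D)e_t^+=e_t^+-(I-\gamma P')De_t^+ . \tag{B.1}
$$
Multiply by the nonnegative matrix $(I-\gamma P')^{-1}$ and substitute $e_t^+=(I-\gamma P)w_t$. This gives
$$
w_{t+1}\le w_t+\gamma(I-\gamma P')^{-1}(P'-P)w_t-D(I-\gamma P)w_t .
$$
Since $0\le w_t\le\phi_t$, we have $\|(P'-P)w_t\|\le\delta_t\phi_t$. Thus
$$
w_{t+1}\le(I-D)w_t+\gamma DPw_t+H\delta_t\phi_t . \tag{B.2}
$$

**Part 2.** We analyze one sweep. For $t\ge t_k$, let $m_t=\phi_{t_k}\prod_{j=t_k}^{t-1}(1+H\delta_j)$. By (B.2) and induction, $\phi_t\le m_t$. If $s\in U_t$, then
$$
w_{t+1}(s)\le\gamma m_t+H\delta_tm_t\le m_{t+1}-\phi_{t_k}/H .
$$
If $s\notin U_t$, then $w_{t+1}(s)-m_{t+1}\le w_t(s)-m_t$. So once a state has been updated, it stays at least $\phi_{t_k}/H$ below $m_t$.

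Let $y=H(Y_{t_{k+1}}-Y_{t_k})$. Every state is updated during the sweep, so
$$
\phi_{t_{k+1}}\le\phi_{t_k}(e^y-1/H)\le\phi_{t_k}\exp(y-e^{-y}/H)\le\phi_{t_k}\exp(2y-1/H).
$$
The last two steps use $1-u\le e^{-u}$ and $H\ge1$. Multiplying these bounds over the $K_t$ completed sweeps, and using $\phi_t\le m_t$ in the unfinished one, proves the lemma. ∎

### B.3 Proof of Lemma 5.3

The first inequality is the sum of Lemma 5.1(b) over the updates of $s$. For the second, let $u_j=\mathbb T^{\pi_j}V_j\in[0,1]^{\mathcal S}$. By (5.2),
$$
u_{j+1}-u_j=g_j+\gamma P^{\pi_{j+1}}(V_{j+1}-V_j)\ge g_j-\|e_j^+\| .
$$
Summing over $\tau\le j<t$ and using $u_t-u_\tau\le1$ completes the proof. ∎
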